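# Sign-Invariant Linear Programs on Which Parametric Pivoting Stalls Exponentially

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti and Orlin showed that the parametric simplex method is finite on dual nondegenerate problems, however ties in the ratio rule are broken. They noted that this applies to the random problems of average case analysis. We determine how large the average can be in the sign-invariant model of Adler and Haimovich, where fully nondegenerate problems with $m$ equations need $O(m)$ pivots.

Let the right-hand side be zero and the other data be in general position. Given that some parameter value admits an optimum, the expected number of pivots is at most $2^{m+1}$. We construct data for which it tends to $2^{m+1}-2$ as the number $n$ of variables grows, when ties go to the least index or to the largest pivot. If instead each entry of the data gets an independent random sign and $n\ge(2+\varepsilon)m$, the number of pivots is exponential on all but an exponentially small fraction of the problems whose parameter range is nonempty and bounded. By duality, Dantzig's rule and Bland's rule take exponentially many pivots on average for a nondegenerate sign-invariant distribution.

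---

The parametric simplex method follows the optimal bases of a linear program as the objective $c+\theta d$ varies. Magnanti and Orlin [1988] proved that it needs no protection against primal degeneracy. Call the problem dual nondegenerate if at most one nonbasic reduced cost vanishes at any feasible basis and any $\theta$. On such a problem, any variable that ties in the ratio rule may exit, and the method still terminates. As they observed, the distributions used in average case analyses often have this property.

Those analyses prove much more than termination. In the sign-invariant model, the data are fixed arbitrarily and the direction of each inequality is chosen by a fair coin. Adler [1983] and Haimovich [1983] showed that, for fully nondegenerate data with $m$ equations, a nonempty parametric path has expected length $O(m)$. Adler and Megiddo [1985], Todd [1986], and Adler, Karp and Shamir [1987] obtained quadratic bounds for a complete lexicographic algorithm. Does any such bound survive when only dual nondegeneracy is assumed and ties are broken in an ordinary way?

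We show that for the parametric path none does. The expected number of pivots can come arbitrarily close to $2^{m+1}-2$, against an upper bound of $2^{m+1}$ for data of the same kind (Propositions 1 and 4). The reason is geometric: there is a simple arrangement of hyperplanes in which nearly every cell is a Klee–Minty cube, all for the same objective. Exponential behavior also occurs with high probability when all the entries have independent random signs, $n$ is slightly larger than $2m$, and the parameter range is nonempty and bounded (Proposition 6). The last section transfers these bounds to Dantzig's and Bland's rules on nondegenerate problems.

Exponential worst cases are classical (Klee and Minty [1972], Avis and Chvátal [1978], Murty [1980]), and Black and Xue [2026] have given parametric examples that are hard for every auxiliary objective. Each of these examples fixes the directions of the inequalities. We know of no earlier superpolynomial lower bound for the average over directions. Kukharenko and Sanità [2023] and Black, Kafer and Sanità [2026] obtain linear bounds on consecutive degenerate pivots with specially designed pivot rules.

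Three of our tools are borrowed. The matrices below realize the oriented matroids of Lawrence and Weinberg [1981]. The column colors and the two greedy paths used to analyze them are versions of the chessboards and travels of Ramírez Alfonsín [2001]. Arrangements with mostly cubical cells were used by Deza and Xie [2009] to study average diameter. Our contribution is to control how the objective orients the cells, and hence the number of pivots.

## Sign-Invariant Parametric Programs

Consider the problem

$$\text{minimize } (c+\theta d)x\quad\text{subject to}\quad Ax=0,\ x\ge0, \tag*{$P(\theta)$}$$

where $A$ is $m\times n$, $m\ge1$ and $n\ge m+2$. Its *range* is the set of $\theta$ for which $P(\theta)$ has an optimal solution.

An iteration of the *parametric algorithm* starts from a basis $B$ that is optimal for the current $\theta$, with reduced costs $\bar c$ and $\bar d$. If $\bar d\le0$, the algorithm stops. Otherwise it selects the index $s$ that maximizes $-\bar c_j/\bar d_j$ over $\bar d_j>0$, and lowers $\theta$ to this value. It stops if $\bar A_s=B^{-1}A_s\le0$, and otherwise pivots $x_s$ into the basis.

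Because the right-hand side is zero, all positive entries of $\bar A_s$ tie in the ratio rule. The *least index rule* removes the tied variable of least index. The *largest pivot rule* uses the largest entry of $\bar A_s$.

Put $r=m+1$. Let $G$ be the $(r+1)\times n$ matrix whose first $m$ rows are $A$, whose row $r$ is $d$, and whose row $r+1$ is $c$. We say that $G$ is in *general position* if all its square submatrices are nonsingular. A distribution of $G$ is *sign-invariant* if it is unchanged when any column is negated. Negating column $j$ amounts to reversing the inequality $x_j\ge0$.

For $z=(y,\theta)\in\mathbb R^r$, define

$$\ell_j(z)=yA_j+\theta d_j+c_j,\qquad Q=\{z:\ell_j(z)\ge0\text{ for all }j\}.$$

By duality, the range is the projection of $Q$ on the $\theta$-axis.

Suppose that $G$ is in general position. For each set $J$ of $r$ columns, the hyperplanes $\ell_j=0$, $j\in J$, meet in one point $z(J)$, which lies on no other hyperplane. Thus the arrangement is simple and the problem is dual nondegenerate. We call $J$ a *vertex* if $z(J)\in Q$. Since $\theta$ is not constant on any line of the arrangement, $Q$ is bounded exactly when the range is.

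As the column signs vary, the nonempty polyhedra $Q$ run once through the cells of the arrangement. A simple arrangement of $n$ hyperplanes in $\mathbb R^r$ has

$$\sum_{i=0}^{r}\binom ni\ \text{ cells, of which }\ \binom{n-1}{r}\ \text{ are bounded} \tag{1}$$

(Buck [1943]).

Let $\lambda=\lambda(J)$ be the vector supported on $J$ with $A\lambda=0$ and $d\lambda=1$. Then

$$\theta=-c\lambda+\sum_{j\in J}\lambda_j\ell_j(z).$$

To *release* $j$ at a vertex $J$ is to follow the edge of $Q$ on which $\ell_j$ becomes positive and the other functions indexed by $J$ remain zero. This decreases $\theta$ if and only if $\lambda_j<0$.

**PROPOSITION 1.** *Let $G$ be in general position.*

*(i) The successive bases of the parametric algorithm correspond to the edges of a path in $Q$ along which $\theta$ decreases. The pivot on column $s$ occurs at the vertex $J=B\cup\{s\}$. The tied variables are those with $\lambda_j<0$, their pivot elements are proportional to $|\lambda_j|$, and removing $x_j$ releases $j$.*

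*(ii) If the columns of $G$ receive independent uniform signs, then under any tie-breaking rule the expected number of pivots, given that the range is nonempty, is at most $2^{m+1}$.*

PROOF. On the line $\{\ell_j=0:j\in B\}$ we have $\ell_k=\bar c_k+\theta\bar d_k$ for all $k$. So $B$ is optimal along the part of this line that lies in $Q$, and $s$ is the constraint met at its lower end. At that vertex $\lambda_s=1/\bar d_s$, and the basic part of $\lambda$ is $-\bar A_s/\bar d_s$. This proves (i).

Distinct pivots occur at distinct vertices. Each of the $\binom nr$ points $z(J)$ belongs to $2^r$ cells, and there are at least $\binom nr$ cells. Hence a cell has at most $2^r$ vertices on average (a standard count; see May and Smith [1982]). ∎

If the range has a largest element, we start the algorithm there. The optimal bases are then the sets $J\setminus\{j\}$, where $J$ is the top vertex of $Q$. We omit the least index of $J$, so that the first edge is also chosen by the least index rule. Proposition 4(ii) treats the other kind of start, from a basis that is optimal for all large $\theta$.

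## Matrices with Dominant Diagonal Terms

All our examples have the form

$$g_{ij}=\gamma_{ij}M^{ij},\qquad \gamma_{ij}=\pm1,\qquad M=4(m+2). \tag{2}$$

The entries are integers with polynomially many digits. For $1\le i\le r$, define the *color* of column $j$ at level $i$ by

$$\kappa_i(j)=-\gamma_{ij}\gamma_{i+1,j}.$$

Negating a column does not change its colors.

Given $J=\{j_1<\dots<j_r\}$, we call $j_a$ its element at *level* $a$, and we put $j_0=0$ and $j_{r+1}=n+1$. Define

$$S_h=\prod_{a=h}^{r}\kappa_a(j_a),\qquad S_{r+1}=1.$$

The product of $\gamma_{aj}S_a$ and $\gamma_{a+1,j}S_{a+1}$ is $-\kappa_a(j)\kappa_a(j_a)$. Therefore

$$\gamma_{aj}S_a=\gamma_{a+1,j}S_{a+1}\quad\text{if and only if}\quad\kappa_a(j)\ne\kappa_a(j_a). \tag{3}$$

**PROPOSITION 2.** *Every matrix (2) is in general position, and the following hold for every $J$.*

*(i) If $j_{h-1}<j<j_h$, then $\ell_j(z(J))$ has sign $\gamma_{hj}S_h$.*

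*(ii) The sign of $\lambda_{j_a}$ is $\gamma_{a,j_a}\prod_{b>a}\kappa_{b-1}(j_b)$.*

*(iii) $|\lambda_{j_1}|>|\lambda_{j_2}|>\dots>|\lambda_{j_r}|$.*

*(iv) The value of $\theta$ at $z(J)$ has sign $\kappa_r(j_r)$.*

PROOF. Expand a $k\times k$ minor whose rows and columns are in increasing order. Undoing an adjacent inversion of a permutation raises the exponent of $M$ in its term by at least one. So the term of a permutation $\pi$ is at most $M^{-\operatorname{inv}(\pi)}$ times the diagonal term in absolute value. Moreover,

$$\sum_\pi M^{-\operatorname{inv}(\pi)}=\prod_{i=1}^k\bigl(1+M^{-1}+\dots+M^{-(i-1)}\bigr)\le(1-1/M)^{-k}\le\tfrac43 .$$

Each minor is therefore its diagonal term times a factor in $[2/3,4/3]$. In particular, $G$ is in general position.

Let $D$ be the minor on rows $1,\dots,r$ and columns $J$. Its sign is $\prod_a\gamma_{a,j_a}$.

The number $D\,\ell_j(z(J))$ is the determinant of the columns $j_1,\dots,j_r,j$ of $G$. Sorting these columns takes $r+1-h$ transpositions, so its sign is

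$$(-1)^{r+1-h}\,\gamma_{hj}\prod_{a<h}\gamma_{a,j_a}\prod_{a\ge h}\gamma_{a+1,j_a}.$$

Dividing by the sign of $D$ gives (i).

By Cramer's rule, $D\lambda_{j_a}$ is $(-1)^{r-a}$ times the minor of $A$ on $J\setminus\{j_a\}$. That minor has sign $\prod_{b<a}\gamma_{b,j_b}\prod_{b>a}\gamma_{b-1,j_b}$, which gives (ii).

When $a$ is replaced by $a+1$, the exponent of $M$ in the diagonal term of this minor falls by $a(j_{a+1}-j_a)\ge1$. Hence $|\lambda_{j_a}/\lambda_{j_{a+1}}|\ge M/2$, which gives (iii).

Finally, $-D\theta$ is the minor on rows $1,\dots,r-1,r+1$ and columns $J$. This gives (iv). ∎

Call level $a$ *active* at $J$ if $\lambda_{j_a}<0$. By (iii), the least index rule and the largest pivot rule coincide on all matrices (2): both release the lowest active level. From now on the algorithm uses this rule.

The proposition also applies, with $m$ in place of $r$, to the matrices with rows $A,\pm d$ and their polyhedra $\{y:yA\pm d\ge0\}$.

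## An Arrangement of Klee–Minty Cubes

Prescribe the colors

$$\kappa_i(j)=\begin{cases}(-1)^{n-j}&\text{for odd }i,\\[2pt](-1)^{\lceil(n-j)/2\rceil}&\text{for even }i.\end{cases} \tag{4}$$

They determine each column of (2) up to sign. Choosing these $n$ signs independently and uniformly gives a sign-invariant distribution, which we call the *periodic distribution*.

At an odd level, consecutive columns of the same color are at distance 2. At an even level they are at distance 1 or 3. So the colors have the following property.

(∗) *Consecutive columns of the same color at level $a$ are at distance at most 3. If $a\ge2$, they have different colors at level $a-1$.*

Call $J$ *spread* if $j_1\ge4$, $j_r\le n-3$, and $j_{a+1}-j_a\ge7$ for $1\le a<r$. Define

$$N(J)=\sum_{a\text{ active at }J}2^{a-1}.$$

**PROPOSITION 3.** *Suppose that the colors satisfy (∗) and that $Q$ has a spread vertex. Then $Q$ is a combinatorial cube, and each level takes two values, at distance at most 3. Releasing level $a$ complements the lowest $a$ binary digits of $N$. Consequently, the least index path from any vertex $J$ to the bottom of $Q$ has exactly $N(J)$ edges.*

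PROOF. Let $J$ be a spread vertex. Let $j_a^-$ and $j_a^+$ be the nearest columns to the left and right of $j_a$ that have its color at level $a$. The intervals $[j_a^-,j_a^+]$ are disjoint.

Replace $j_a$ by $j_a^-$ or by $j_a^+$, and consider the signs in Proposition 2(i). No $S_h$ changes. For a column that is jumped over, the index $h$ changes from $a$ to $a+1$ or back. Such a column has the opposite color, so by (3) it keeps its sign.

Column $j_a$ itself acquires the sign $\gamma_{a,j_a}S_a$ after a move to the right, and the sign $\gamma_{a+1,j_a}S_{a+1}$ after a move to the left. By (3), exactly one of these is positive. Let $j_a'$ be the corresponding replacement.

Replacements at different levels affect disjoint sets of columns. Hence all $2^r$ sets formed by choosing $j_a$ or $j_a'$ at each level are vertices. Each has $r$ neighbors among the others, which accounts for all its edges. So $Q$ has no further vertices and no unbounded edges, and it is a cube.

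Now release level $a$ at any of these vertices. By Proposition 2(ii), the signs of $\lambda$ at higher levels do not change. Those at lower levels all change, because (∗) reverses the factor $\kappa_{a-1}(j_a)$. The sign at level $a$ changes because an edge descends from exactly one of its ends.

Releasing the lowest active level therefore subtracts one from $N$. The path ends when $N=0$. ∎

**PROPOSITION 4.** *Let $G$ have the periodic distribution, let $n>7r$, and put*

$$\varphi=\Bigl(1-\frac{6r}{n-r}\Bigr)^{r+1}.$$

*Break ties by the least index or by the largest pivot.*

*(i) Given that the range is nonempty, with probability at least $\varphi$ it is bounded and the parametric algorithm makes exactly $2^{m+1}-2$ pivots.*

*(ii) Multiply $c$ by a further independent uniform sign, and condition instead on the existence of a basis that is optimal for all large $\theta$. Start from any such basis, chosen as a function of $A$ and $d$. Then the expected number of pivots made at positive values of $\theta$ is at least $\varphi\,(2^m-1)/2$.*

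PROOF. Each set $J$ is the top vertex of $Q$ for exactly one choice of column signs. Indeed, feasibility of $z(J)$ determines the signs outside $J$, and the conditions $\lambda_j<0$ determine those in $J$.

If this top vertex is spread, Proposition 3 applies with $N(J)=2^r-1$. The path has $2^r-1$ edges, and hence there are $2^r-2$ pivots. There are $\binom{n-6r}{r}$ spread sets, and

$$\frac{\binom{n-6r}{r}}{\binom nr}\ge\Bigl(1-\frac{6r}{n-r}\Bigr)^r,\qquad \frac{\binom nr}{\sum_{i\le r}\binom ni}\ge1-\frac r{n-r}.$$

The second inequality follows by comparison with a geometric series. Together with (1), these prove (i).

For (ii), the bases that are optimal for all large $\theta$ are the vertices of $Q'=\{y:yA+d\ge0\}$. Under the conditioning, $Q'$ is a uniformly random cell of a simple arrangement in $\mathbb R^m$.

Consider the cells whose top vertex, with respect to $y_m$, is spread and has $j_m\le n-5$. There are $\binom{n-6m-2}{m}$ of them, and the estimates above show that they have probability at least $\varphi$. Fix such a cell. By Proposition 3 it is a cube, and none of its vertices contains column $n-1$ or column $n$. Proposition 2(i), applied to $Q'$, gives $\gamma_{r,n-1}=\gamma_{rn}=1$.

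Columns $n-1$ and $n$ have different colors at every level. Let $e$ be the one with $\kappa_r(e)=1$. We claim that $B\cup\{e\}$ is a vertex of $Q$ for every vertex $B$ of $Q'$. Adding $e$ leaves $S_1,\dots,S_r$ unchanged, so the columns to its left keep their signs. If $e=n-1$, column $n$ has sign $\gamma_{r+1,n}=-\kappa_r(n)\gamma_{rn}=1$. This proves the claim.

At each of these vertices $\theta>0$ and $\lambda_e>0$, by parts (iv) and (ii) of Proposition 2. Thus, from the starting basis $B^0$, the algorithm reaches $B^0\cup\{e\}$ and never releases $e$. On the other $m$ levels it counts down as in Proposition 3. It makes $N=N(B^0\cup\{e\})$ pivots.

Negating $c$ leaves $Q'$ and $B^0$ unchanged. It reverses $\kappa_r$, and so replaces $e$ by the other of the two last columns. This reverses the factor $\kappa_m(e)$ in Proposition 2(ii) at all levels $a\le m$, and turns $N$ into $2^m-1-N$. The average of the two counts is $(2^m-1)/2$. ∎

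REMARK 1. We have $\varphi\to1$ whenever $n/m^2\to\infty$. Nearly every cell is then a Klee–Minty cube, and the algorithm visits all its vertices. For fixed $m$, the supremum of the expectation in Proposition 1(ii) lies between $2^{m+1}-2$ and $2^{m+1}$. Already for $n\ge25r$ we have $\varphi\ge(3/4)^{r+1}$, so both expectations in Proposition 4 are $\Omega((3/2)^m)$.

REMARK 2. Part (ii) uses the starting convention of Magnanti and Orlin. Since $\theta>0$, each entering variable has $\bar c_s<0$, so these are ordinary simplex pivots for the objective $c$. The tie-breaking is responsible for their number. On the same cubes, removing the tied variable of largest index clears the leading digit of $N$ at each step, and the algorithm stops within $m+1$ pivots.

## Independent Signs

The colors (4) were chosen with care, but exponential behavior does not depend on that choice. Let all the signs $\gamma_{ij}$ in (2) be independent and uniform. We call this the *independent distribution*. The cells need no longer be cubes, so we look for individual levels that behave like the coordinates of a cube.

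Trace a path through the signs from the left. Put $q_0=1$, and let $q_h$ be the first column $j>q_{h-1}$ with $\gamma_{hj}\ne\gamma_{h,j-1}$. Let $E$ be the event that $q_1,\dots,q_r$ exist and that $\gamma_{r+1,j}=1$ for all $j\ge q_r$. On $E$, put $T_h=\gamma_{h,q_{h-1}}$. Then $T_{r+1}=1$, and for $h\le r$,

$$\gamma_{hj}=T_h\quad(q_{h-1}\le j<q_h),\qquad\gamma_{h,q_h}=-T_h. \tag{5}$$

Trace a second path from the right. Put $p_{r+1}=n$, and let $p_h$ be the last column $j<p_{h+1}$ with $\gamma_{h+1,j}\ne\gamma_{h+1,j+1}$. So that these columns exist, extend the rows to the left with further random signs, which play no part in the linear program. On $E$, downward induction using (5) gives $p_h<q_h$.

Call level $h$ *isolated* if $q_{h-1}<p_h$, and either $h=r$ or $q_h<p_{h+1}$. Call it *good* if it is isolated, $h\ge2$, and $\kappa_{h-1}(p_h)\ne\kappa_{h-1}(q_h)$.

**PROPOSITION 5.**

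*(i) $Q$ is nonempty and bounded if and only if $E$ holds.*

*(ii) Suppose that $E$ holds and that there are $g\ge1$ good levels. The least index path from the top vertex has at least $2^g-1$ edges. From any vertex at which the highest good level is active, it has at least $2^{g-1}$ edges.*

PROOF. Assume $E$, and let $J$ be any vertex. Assign a row $\rho(j)$ to each column as follows. If $j_{h-1}<j<j_h$, put $\rho(j)=h$. By (3), exactly one $h\in\{a,a+1\}$ satisfies $\gamma_{h,j_a}=S_h$, and we take this $h$ as $\rho(j_a)$. The function $\rho$ is nondecreasing. By Proposition 2(i),

$$\gamma_{\rho(j),j}=S_{\rho(j)}\quad\text{for all }j.$$

We claim that $\rho(q_h)\ge h+1$. This holds for $h=0$. If it holds for $h-1$ and fails for $h$, then $\rho(q_h-1)=\rho(q_h)=h$. But row $h$ has different signs in these two columns, a contradiction.

In the same way, $\rho(p_h)\le h$ whenever $p_h\ge1$. Columns to the left of $j_h$ have $\rho\le h$, and columns to its right have $\rho\ge h+1$. Therefore

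$$p_h\le j_h\le q_h\quad\text{at every vertex.} \tag{6}$$

To prove (i), note that (5) gives $\kappa_h(q_h)=T_hT_{h+1}$. So the set $\{q_1,\dots,q_r\}$ has $S_h=T_h$, and it is a vertex by Proposition 2(i).

Suppose that $Q$ had an unbounded edge. Its direction, scaled to have last coordinate $\pm1$, would give a vertex of $\{y:yA\pm d\ge0\}$. That vertex has a function $\rho$ with values at most $r$. Negating $d$ does not move $q_1,\dots,q_r$, so the claim gives $\rho(q_r)\ge r+1$, which is impossible.

Thus $E$ implies that $Q$ is nonempty and bounded. For each of the $\binom{n-1}r$ possible sequences $q_1<\dots<q_r$, the probability that $E$ holds with this sequence is $2^{-n}$. By (1), the two events in (i) have the same probability, and so they coincide.

To prove (ii), let $h$ be isolated. At any vertex we have $\rho(p_h)=h$ and $\rho(q_h)=h+1$. Hence $S_h=T_h$ and $S_{h+1}=T_{h+1}$, so that $\kappa_h(j_h)=T_hT_{h+1}$.

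A column strictly between $p_h$ and $q_h$ has signs $T_h$ and $T_{h+1}$ in rows $h$ and $h+1$. Its color at level $h$ is therefore $-T_hT_{h+1}$. By (6), it follows that $j_h\in\{p_h,q_h\}$.

Also by (6), every vertex has exactly $h-1$ elements to the left of $p_h$ and $r-h$ elements to the right of $q_h$. Since $Q$ is bounded, each edge joins two vertices that differ in one element. Together with Proposition 2(ii), this gives two facts.

(a) Releasing a level below $h$ leaves $j_h,\dots,j_r$ unchanged, and does not affect whether $h$ is active.

(b) Releasing level $h$ exchanges $p_h$ and $q_h$. If $h$ is good, this reverses the sign of $\lambda$ at every lower level.

We now prove the following by induction on $t$: if the lowest $t$ good levels are active, then at least $2^t-1$ steps are taken before all levels up to the $t$-th good one are inactive. For $t=0$ there is nothing to prove.

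Let $h$ be the $t$-th good level. The rule releases levels below $h$ until none of them is active. This takes at least $2^{t-1}-1$ steps, and by (a) it leaves $h$ active. The rule then releases $h$. By (b), all lower levels become active, and at least $2^{t-1}-1$ further steps follow. This completes the induction.

At the top vertex all levels are active, which gives the first bound. If only the highest good level is known to be active, the step that releases it and the steps that follow give the second. ∎

**PROPOSITION 6.** *Fix $\mu>2$ and*

$$0<\alpha<\frac{(\mu-1)(\mu-2)}{2\mu(\mu+1)}.$$

*Let $G$ have the independent distribution, with $n\ge\mu r+1$, and condition on the range being nonempty and bounded. With probability $1-e^{-\Omega(m)}$ there are at least $\alpha r$ good levels. In that case the parametric algorithm makes at least $2^{\alpha r}-2$ pivots under the least index or largest pivot rule. The implied constant depends only on $\mu$ and $\alpha$.*

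PROOF. By Proposition 5, we are conditioning on $E$, and it suffices to count the good levels. The set $\{q_1,\dots,q_r\}$ is a uniform $r$-subset of $\{2,\dots,n\}$. Given this set, the signs outside the first path are independent and uniform.

Row $h+1$ has no sign change from column $q_h$ up to column $p_{h+1}$, and its entries to the left of $q_h$ are unconditioned. Exposing the rows in decreasing order, we obtain

$$p_h=\min(p_{h+1},q_h)-\xi_h.$$

Here the $\xi_h$ are independent geometric variables on $\{1,2,\dots\}$ with mean 2, and they are independent of the $q_h$.

By (5), an isolated level $h\ge2$ is good exactly when $\gamma_{h-1,p_h}=\gamma_{h-1,q_h}$. These two entries lie to the right of $q_{h-1}$, where neither path inspects row $h-1$. So goodness is decided by independent fair coins.

Put $u_h=q_h-q_{h-1}$ and $w_h=q_h-p_h$. Then

$$w_r=\xi_r,\qquad w_{h-1}=\max(w_h-u_h,0)+\xi_{h-1}. \tag{7}$$

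Read the levels downward from $r$, and end a *group* at each $h$ with $w_h<u_h$, that is, with $q_{h-1}<p_h$. The isolated levels are precisely the groups of length one.

We next make the gaps $u_h$ independent. Select each integer $j\ge2$ independently with probability $r/(n-1)$, and let $q_1<q_2<\cdots$ be the selected integers. The gaps are now independent and geometric, with mean $(n-1)/r\ge\mu$.

We recover the uniform subset by conditioning on exactly $r$ selections in $\{2,\dots,n\}$. The number of selections is binomial, with mean and mode $r$ and variance at most $r$. By Chebyshev's inequality, the conditioning event has probability $\Omega(r^{-1/2})$. It is therefore enough to prove the bound for independent gaps. By (7), enlarging the gaps can only add isolated levels, so we may take their mean to be exactly $\mu$.

Continue the recursion indefinitely. A group ends when the sum of $\xi_h-u_h$ over its levels first becomes negative. These increments have mean $2-\mu<0$ and exponential tails. The group lengths are thus independent copies of a variable $\tau$ with an exponential tail.

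Since $u_h$ is memoryless, the final sum of a group has mean $-\mu$. Wald's identity gives $\mathbb E\tau=\mu/(\mu-2)$. Also,

$$\Pr(\tau=1)=\sum_{k\ge1}2^{-k}(1-1/\mu)^k=\frac{\mu-1}{\mu+1}.$$

Choose $\beta<(\mu-2)/\mu$ such that $\beta(\mu-1)/(2(\mu+1))>\alpha$. By Chernoff's bound, the following both hold with probability $1-e^{-\Omega(r)}$: the first $\lfloor\beta r\rfloor$ groups have total length less than $r$, and at least $\alpha r$ of them have length one and a favorable coin. Those groups are good levels. ∎

REMARK 3. For a suitable ratio $n/m$, the expectation is exponential with no conditioning at all. Take $n=\lceil2.1r\rceil+1$ and $\mu=2.1$. Proposition 6 then allows $\alpha=0.0084$, while Stirling's formula gives

$$\Pr(E)=\binom{n-1}{r}2^{-n}\ge2^{-0.0035r}$$

for large $r$. So for large $r$ the expected number of pivots exceeds $2^{r/250}$, even if all problems outside $E$ are counted as needing none.

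## Dual Pivot Rules and Nondegenerate Problems

The linear programming dual of $P(\theta)$ has a zero objective and a parametric right-hand side. The parametric dual simplex method, applied to it, performs the pivots studied above, with ties now arising in the choice of the entering variable. Our bounds therefore hold for the dual procedure of Magnanti and Orlin as well.

They also apply to problems with no degeneracy of either kind. Consider

$$\text{minimize }\ \sigma\theta\quad\text{subject to}\quad\ell_j(y,\theta)\ge0,\quad j=1,\dots,n, \tag{L}$$

where $\sigma$ is an independent uniform sign. This program has $r$ variables and $n$ inequalities. It is primal and dual nondegenerate, and its distribution is unchanged when any inequality is reversed. Let the simplex method start at a vertex supplied by an arbitrary Phase I procedure that does not look at $\sigma$.

**COROLLARY.** *For Dantzig's most negative reduced cost rule, and for Bland's least index rule, the number of Phase II pivots on (L) satisfies the following.*

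*(i) Under the periodic distribution with $n>7r$, its expectation given feasibility is at least $\varphi\,(2^r-1)/2$. No simplex pivot rule has a conditional expectation greater than $2^r$.*

*(ii) Under the independent distribution with $n=\lceil2.1r\rceil+1$, its unconditional expectation is at least $2^{r/250}$ for all large $r$.*

PROOF. At a vertex $J$, the reduced costs of the nonbasic slack variables are $\sigma\lambda_j$. By Proposition 2(iii), both rules release the least $j$ with $\sigma\lambda_j<0$. For $\sigma=-1$, the proofs of Propositions 3 and 5(ii) apply with active and inactive levels interchanged.

On a cube of Proposition 3, the two values of $\sigma$ give paths of lengths $N(J)$ and $2^r-1-N(J)$. These cubes have conditional probability at least $\varphi$. The upper bound is the vertex count in the proof of Proposition 1. This proves (i).

On the event $E$, the highest good level is active at the starting vertex for one of the two values of $\sigma$. The corresponding path has at least $2^{g-1}$ edges. Part (ii) now follows from Proposition 6 and the estimates in Remark 3. ∎

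These results have three limits. The examples use entries of very different sizes, which sign invariance permits, and they say nothing about the rotationally symmetric models of Borgwardt [1982] and Smale [1983]. The vector $d$ is part of the random data, as it is for Adler and Haimovich, so we have not analyzed the rules that construct $d$ from a starting basis. Finally, our lower bounds require $n/m$ to exceed 2 by a fixed amount, and we leave open what happens for $n\le2m$.
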